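# Krylov Approximation of Dissipative 1D PDE Transfer Functions: Sharp Bandwidth and Conditions for Full-Frequency $H_\infty$ Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov projection of a Partial Integral Equation (PIE) gives a stable rational approximation of a PDE transfer function, provided the PIE has a Lyapunov certificate of well-posedness and exponential stability. The available a priori error bound covers only a finite frequency band, which is not enough for a small-gain argument. In this paper, we prove stronger bounds for the same approximation, with a fixed shift and a bounded input operator. First, we compute its exact worst-case error at every frequency. Then, for certified PDEs of order $n$ in one spatial variable, we show that the model of order $r$ converges superexponentially at each frequency. It is exponentially accurate on a band of width proportional to $r^n$, where the earlier bound reaches at most $\sqrt r$. Next, if the output is bounded or is controlled by the dissipation, we bound the error on the whole imaginary axis. This error tends to zero for every $L_2$ input profile, and is $O(r^{-n\beta})$ for profiles in the domain of the $\beta$-th power of the generator. Finally, examples show that neither exponent can be improved in general.

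## I. Introduction

Robust control of a Partial Differential Equation (PDE) usually starts by replacing its transfer function $\hat G$ with a rational function $\hat G_r$ and treating the difference as an uncertainty. The small-gain theorem then needs a bound on this difference at every frequency. Balanced truncation supplies one for nuclear systems [2], but it requires the Gramians of the PDE. Krylov methods [3] only solve one boundary value problem repeatedly, but their error is harder to predict. For strictly dissipative finite-dimensional systems, the global bounds of [4] are evaluated after the reduced model has been computed.

The closest work to ours is that of Talitckii and Peet [1]. They write the PDE as a Partial Integral Equation (PIE) [5] and project it onto a Krylov subspace with one real shift $\sigma$. Assuming a Lyapunov inequality with decay rate $\omega$, their main theorem [1, Thm. 6] states that
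$$
|\hat G(s)-\hat G_r(s)|\le KM\min_{\deg p<r}\ \max_{z\in\Theta}\Big|\frac1{1-(s-\sigma)z}-p(z)\Big|,\qquad \operatorname{Re}s>-\omega. \tag{1}
$$
Here $K\le5$, $M$ measures the input and output operators, and $\Theta$ is the closed disc with diameter $[-1/(\omega+\sigma),0]$. The standard argument [6], combined with von Neumann's inequality, lowers $K$ to 2. At a large frequency $\Omega$, the bound decays like $\delta^r$ with $1-\delta$ of order $\Omega^{-2}$. For fixed $\sigma$ it is therefore useful only when $\Omega=O(\sqrt r)$, and it does not control $\|\hat G-\hat G_r\|_{H_\infty}$.

Two ideas from numerical analysis bear on this problem. Grimm and Göckler [7] use smoothing operators built from the resolvent to show that a single-shift Krylov method approximates $e^{A}v$ with error $O(r^{-q/2})$ when $v\in Dom(A^q)$. Nevanlinna [8], [10] and Hyvönen and Nevanlinna [9] obtain Krylov bounds for a fixed linear system, including superlinear ones, by truncating an entire denominator of the resolvent. We use both ideas. The additional difficulty here is uniformity in frequency, since the linear systems become arbitrarily ill-conditioned and the reduced model may have spurious resonances.

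We keep the approximation and the hypotheses of [1, Thm. 6], and prove the following.

1. With no further assumption, we find the exact worst-case error at each $s$ (Thm. 3). It is unbounded in frequency, so an $H_\infty$ bound needs more information than (1) uses.
2. For PIEs of spatial order $n$, the error is at most $(c|s-\sigma|/r^n)^r$ times a factor independent of $r$ (Thm. 7a). This class contains all the PDEs of order $n$ in [1, Sec. VI].
3. If one of two output conditions also holds, we obtain a full-frequency $H_\infty$ bound (Thm. 7b). It gives the rate $r^{-n\beta}$ for inputs of regularity $\beta$ (Cor. 8). Without the spatial structure, we obtain $r^{-\beta/2}$ (Thm. 4).
4. There is a PDE of order $n$ for which no rational approximation is exponentially accurate beyond a band of order $r^n$. For the same dynamics, the rate $r^{-n\beta}$ is sharp for $\hat G_r$ in the worst case over inputs and outputs (Thms. 10 and 11).

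Sec. II recalls the approximation, and Sec. III reduces its error to a polynomial problem. Secs. IV and V treat general PIEs and PIEs of spatial order $n$. Sec. VI returns to PDEs, and Sec. VII contains the examples.

### Notation

The imaginary unit is $j$, and $\|F\|_{H_\infty}=\sup_{\operatorname{Re}s\ge0}|F(s)|$. Inner products are linear in the second argument. We set $\mathbf Z=\mathbb C^{n_0}\times L_2([0,\ell],\mathbb C^d)$ and $(Jf)(\theta)=\int_0^\theta f$.

## II. Krylov Approximation of PIE Transfer Functions

In this section, we recall the construction of [1] and collect some elementary estimates. Consider the single-input single-output PIE
$$
\partial_t(\mathcal T\mathbf x)=\mathcal A\mathbf x+\mathcal Bu,\qquad y=\mathcal C\mathbf x+\mathcal Du,
$$
where $\mathcal T,\mathcal A,\mathcal C$ are bounded on $\mathbf Z$ and $\mathcal B\in\mathbf Z$. Its transfer function is $\hat G(s)=\mathcal C(s\mathcal T-\mathcal A)^{-1}\mathcal B+\mathcal D$. The following hypothesis of [1, Thm. 6] is in force throughout.

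**Standing assumption.** There exist $\eta,\omega>0$, $\sigma>-\omega$ and a bounded $\mathcal P=\mathcal P^*\ge\eta I$ such that $\mathcal A-\sigma\mathcal T$ has a bounded inverse and, on $\mathbf Z$,
$$
\mathcal T^*\mathcal P\mathcal A+\mathcal A^*\mathcal P\mathcal T\le-2\omega\,\mathcal T^*\mathcal P\mathcal T. \tag{2}
$$

Let $\mathbf X$ be $\mathbf Z$ with the inner product $\langle\cdot,\mathcal P\cdot\rangle_{\mathbf Z}$. Norms and adjoints refer to $\mathbf X$ unless stated otherwise. Define
$$
\mathcal R=\mathcal T(\mathcal A-\sigma\mathcal T)^{-1},\qquad \hat{\mathcal C}=\mathcal C(\mathcal A-\sigma\mathcal T)^{-1},\qquad a=\omega+\sigma,\qquad \omega_0=\min\{\omega,a\}.
$$
From now on $M=\|\hat{\mathcal C}\|\,\|\mathcal B\|$, which is no larger than the constant $M$ of [1].

Let $\mathbf V$ be an isometry from a Euclidean space onto $\mathcal K_r=\operatorname{span}\{\mathcal B,\dots,\mathcal R^{r-1}\mathcal B\}$, and let $H=\mathbf V^*\mathcal R\mathbf V$. With $\mu=s-\sigma$, the transfer function and its approximation are
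$$
\hat G(s)=\mathcal D-\hat{\mathcal C}(I-\mu\mathcal R)^{-1}\mathcal B,\qquad 
\hat G_r(s)=\mathcal D-\hat{\mathcal C}\mathbf V(I-\mu H)^{-1}\mathbf V^*\mathcal B .
$$
If $\mathcal T$ is injective, the reduced model is exponentially stable [1, Cor. 8].

Substituting $\mathbf z=(\mathcal A-\sigma\mathcal T)\mathbf x$ turns (2) into
$$
\operatorname{Re}\langle\mathbf z,\mathcal R\mathbf z\rangle\le-a\|\mathcal R\mathbf z\|^2. \tag{3}
$$
This says exactly that $\mathcal W=I+2a\mathcal R$ is a contraction. Hence (3) also holds for $\mathcal R^*$ and for $H$. For $\operatorname{Re}s>-\omega$, put
$$
\rho=\frac{\mu}{\mu+2a},\qquad \delta=|\rho|<1,\qquad \lambda(s)=1+\frac{|s-\sigma|}{\operatorname{Re}s+\omega}.
$$
Then $I-\mu\mathcal R=(I-\rho\mathcal W)/(1-\rho)$ is invertible. Pairing $(I-\mu\mathcal R)\mathbf z$ with $\mathcal R\mathbf z$ and using (3) gives
$$
\|\mathcal R(I-\mu\mathcal R)^{-1}\|\le\frac1{\operatorname{Re}s+\omega},\qquad \|(I-\mu\mathcal R)^{-1}\|\le\lambda(s). \tag{4}
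$$
The same estimates hold for $H$.

We measure regularity with $\mathcal S=-\mathcal R$, which for a PDE with generator $A$ is $(\sigma-A)^{-1}$. Von Neumann's inequality [6] states that $\|f(\mathcal S)\|\le\max_{-\Theta}|f|$ for every $f$ continuous on the disc $-\Theta$ and analytic inside it. This disc lies in the closed right half-plane, so the powers $\mathcal S^\beta$, $\beta\ge0$, are defined. For $t>0$ and integer $m\ge1$, let
$$
h_m(t,\mathbf x)=\|(I-t\mathcal R)^{-m}\mathbf x\|,
$$
the norm of $\mathbf x$ after a high-pass filter with cutoff $t$. Since $|1+tz|\ge\max\{1,t|z|\}$ on $-\Theta$, we have
$$
h_m(t,\mathcal S^\beta\mathbf y)\le t^{-\beta}\|\mathbf y\|,\qquad 0\le\beta\le m. \tag{5}
$$

## III. Residual Polynomials and the Approximation Error

In this section, we bound the error in two steps. First, we express it through a polynomial in $\mathcal R$ that we are free to choose. Then, we give conditions under which the remaining factor is bounded independently of $s$ and $r$.

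### A. An Error Formula

Let $\mathbb P_r(s)$ be the set of polynomials $\psi(z)=1-(1-\mu z)p(z)$ with $\deg p<r$. For $\mu\ne0$, these are the polynomials of degree at most $r$ with $\psi(1/\mu)=1$. Define
$$
\varepsilon_r(s,\mathbf x)=\inf_{\psi\in\mathbb P_r(s)}\|\psi(\mathcal R)\mathbf x\|,\qquad 
\mathcal N=(I-\mu\mathcal R)^{-1}-\mathbf V(I-\mu H)^{-1}\mathbf V^* .
$$

**Lemma 1.** *If $\operatorname{Re}s>-\omega$ and $\psi\in\mathbb P_r(s)$, then $\hat G_r(s)-\hat G(s)=\hat{\mathcal C}\mathcal N\psi(\mathcal R)\mathcal B$.*

*Proof.* We have $\hat G_r-\hat G=\hat{\mathcal C}\mathcal N\mathcal B$ and $\mathcal N(I-\mu\mathcal R)\mathbf V=0$. Moreover, $\mathcal B-\psi(\mathcal R)\mathcal B=(I-\mu\mathcal R)p(\mathcal R)\mathcal B$, and $p(\mathcal R)\mathcal B$ is in the range of $\mathbf V$. ∎

Since $0\in\mathbb P_r(\sigma)$, both the error and $\varepsilon_r$ vanish at $s=\sigma$. We assume $\mu\ne0$ in the proofs below.

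### B. Output Conditions for Bounds Uniform in Frequency

Each of the next two conditions defines a vector $\mathcal B_0$ and a constant $L$.

**(O1)** For some $\Gamma>0$, we have $\mathcal T^*\mathcal P\mathcal A+\mathcal A^*\mathcal P\mathcal T\le-2\omega\Gamma^{-2}\mathcal C^*\mathcal C$ on $\mathbf Z$. Set $\mathcal B_0=\mathcal B$ and $L=2\Gamma/\omega_0$.

**(O2)** For some $\gamma\in[0,1]$, we have $\hat{\mathcal C}=\mathcal C_0\mathcal S^{1-\gamma}$ and $\mathcal B=\mathcal S^\gamma\mathcal B_0$, with $\mathcal C_0$ bounded and $\mathcal B_0\in\mathbf X$. Set $L=65\|\mathcal C_0\|/\omega_0$.

Condition (O1) is the state block of the bounded-real inequality, and it allows boundary outputs. Condition (O2) with $\gamma=0$ covers every output that is a bounded functional of $\mathcal T\mathbf x$. With $\gamma=1$ it covers every $\mathcal C$, provided $\mathcal B$ is in the range of $\mathcal T$.

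**Lemma 2.** *If (O1) or (O2) holds, then $|\hat G(s)-\hat G_r(s)|\le L\,\varepsilon_r(s,\mathcal B_0)$ for $\operatorname{Re}s\ge0$.*

*Proof.* We first derive an energy estimate for both the full and the reduced system. Let
$$
E(\mathbf z)=-\operatorname{Re}\langle\mathbf z,\mathcal R\mathbf z\rangle-\sigma\|\mathcal R\mathbf z\|^2 .
$$
Then (3) reads $\|\mathcal R\mathbf z\|^2\le E(\mathbf z)/\omega$, and (O1) reads $|\hat{\mathcal C}\mathbf z|^2\le\Gamma^2E(\mathbf z)/\omega$.

Given $\mathbf g\in\mathbf X$, take either $\mathbf z=(I-\mu\mathcal R)^{-1}\mathbf g$ and $\Pi=I$, or $\mathbf z=\mathbf V(I-\mu H)^{-1}\mathbf V^*\mathbf g$ and $\Pi=\mathbf V\mathbf V^*$. In both cases $\Pi\mathbf z=\mathbf z$ and $\mathbf z-\mu\Pi\mathcal R\mathbf z=\Pi\mathbf g$. Pairing with $\Pi\mathcal R\mathbf z$ gives
$$
E(\mathbf z)+\sigma\|(I-\Pi)\mathcal R\mathbf z\|^2+\operatorname{Re}(s)\|\Pi\mathcal R\mathbf z\|^2=-\operatorname{Re}\langle\Pi\mathcal R\mathbf z,\mathbf g\rangle .
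$$
The left side is at least $\omega_0E(\mathbf z)/\omega$, and the right side is at most $\sqrt{E(\mathbf z)/\omega}\,\|\mathbf g\|$. Thus $\sqrt{E(\mathbf z)/\omega}\le\|\mathbf g\|/\omega_0$. Under (O1) this gives $\|\hat{\mathcal C}\mathcal N\|\le2\Gamma/\omega_0$, and Lem. 1 proves the claim.

The same estimate always gives $\|\mathcal S\mathcal N\|\le2/\omega_0$. It used only (3) and the fact that $\mathbf V$ is an isometry. Applying it to $\mathcal R^*$ and $\bar s$ therefore gives $\|\mathcal N\mathcal S\|\le2/\omega_0$.

For (O2), we interpolate between these two bounds, as in the Heinz–Kato inequality [11]. Let $\mathcal S_\epsilon=\mathcal S+\epsilon I$ with $\epsilon>0$. Von Neumann's inequality gives $\|\mathcal S_\epsilon^{jt}\|\le e^{\pi|t|/2}$ for real $t$. The function
$$
\zeta\mapsto e^{(\zeta-\gamma)^2}\mathcal S_\epsilon^{1-\zeta}\mathcal N\mathcal S_\epsilon^{\zeta}
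$$
is bounded and analytic on $0\le\operatorname{Re}\zeta\le1$. On both boundary lines, with $t=\operatorname{Im}\zeta$, its norm is at most $e^{1-t^2+\pi|t|}(2/\omega_0+\epsilon\|\mathcal N\|)$. Applying the three-lines theorem and letting $\epsilon\to0$, we obtain
$$
\|\mathcal S^{1-\gamma}\mathcal N\mathcal S^\gamma\|\le 2e^{1+\pi^2/4}/\omega_0<65/\omega_0 .
$$
By Lem. 1, the error equals $\mathcal C_0\mathcal S^{1-\gamma}\mathcal N\mathcal S^\gamma\psi(\mathcal R)\mathcal B_0$, which completes the proof. ∎

## IV. Error Bounds for General Dissipative PIEs

In this section, we assume no spatial structure. We first determine the best bound of the form (1), and then use Lem. 2 to cover all frequencies.

### A. The Exact Worst-Case Error

For $0\le\delta<1$, define $\kappa(\delta)>0$ by
$$
\kappa(\delta)^2=\max_{0\le t\le1}\ (1-t^2)\Big(1+\frac{\delta^2(1-t^2)}{(1-\delta t)^2}\Big). \tag{6}
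$$
The maximand is less than $2(1+t)$, and for $t<1$ it tends to this value as $\delta\to1$. Hence $1\le\kappa(\delta)<2$, and $\kappa(\delta)\to2$ as $\delta\to1$.

**Theorem 3.** *For all $r\ge1$ and $\operatorname{Re}s>-\omega$,*
$$
|\hat G(s)-\hat G_r(s)|\le\kappa(\delta)\,M\,\frac{|s+\sigma+2\omega|}{2(\operatorname{Re}s+\omega)}\,\delta^r . \tag{7}
$$
*For each $r,s,\omega,\sigma$, equality holds for a system on $\mathbb C^{r+1}$ that satisfies the standing assumption with $\mathcal P=I$ and $M=1$.*

*Proof.* We start with the inequality. The fraction in (7) equals $|1-\rho|/(1-\delta^2)$. By von Neumann's inequality, $\mathcal U=(\mathcal W-\bar\rho I)(I-\rho\mathcal W)^{-1}$ is a contraction. It satisfies
$$
(I-\mu\mathcal R)^{-1}=\frac{1-\rho}{1-\delta^2}(I+\rho\,\mathcal U).
$$
By Lem. 1, the error is $\hat{\mathcal C}\mathcal N\mathbf g$, where $\mathbf g=(\rho\mathcal W)^{r-1}\mathcal B\in\mathcal K_r$ and $\|\mathbf g\|\le\delta^{r-1}\|\mathcal B\|$.

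Let $\mathbf z=\mathbf V(I-\mu H)^{-1}\mathbf V^*\mathbf g$ and $\mathbf f=\mathbf g-(I-\mu\mathcal R)\mathbf z$. Then $\mathbf f\perp\mathcal K_r$ and $\mathcal N\mathbf g=(I-\mu\mathcal R)^{-1}\mathbf f$. We may assume $\mathbf f\neq0$. Set $\mathbf q=\mathbf f/\|\mathbf f\|$ and $\alpha=\langle\mathbf q,\mathcal U\mathbf q\rangle$. Since $\mathbf q$ is orthogonal to $\mathbf g$ and to $\mathbf z=(I-\mu\mathcal R)^{-1}(\mathbf g-\mathbf f)$,
$$
(1+\rho\alpha)\|\mathbf f\|=\rho\langle\mathbf q,\mathcal U\mathbf g\rangle .
$$
Bessel's inequality for $\mathcal U^*\mathbf q$ and the bound $\|\mathcal U\mathbf q\|\le1$ give, respectively,
$$
|\langle\mathbf q,\mathcal U\mathbf g\rangle|^2\le(1-|\alpha|^2)\|\mathbf g\|^2,\qquad 
\|(I+\rho\,\mathcal U)\mathbf q\|^2\le|1+\rho\alpha|^2+\delta^2(1-|\alpha|^2).
$$
As $|1+\rho\alpha|\ge1-\delta|\alpha|$, we conclude that $\|(I+\rho\,\mathcal U)\mathbf f\|\le\delta\kappa(\delta)\|\mathbf g\|$. This proves (7).

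Next, we construct the extremal system. Let $t<1$ attain the maximum in (6), and put $c=\sqrt{1-t^2}$ and $c'=\sqrt{1-\delta^2}$. Let $e_0,\dots,e_r$ be the standard basis. For $r\ge2$, the assignments
$$
e_0\mapsto\delta e_0+c'e_1,\qquad e_i\mapsto e_{i+1}\ \ (1\le i\le r-2),\qquad cc'e_{r-1}+(\delta-t)e_r\mapsto(1-\delta t)e_r
$$
preserve lengths and orthogonality, so they extend to a unitary matrix $W_0$. For $r=1$, let $W_0=\begin{bmatrix}t&c\\c&-t\end{bmatrix}$. Put $g_0=W_0^{r-1}e_0$. Then
$$
(W_0-\delta I)(cg_0-te_r)=(I-\delta W_0)e_r .
$$
For $r\ge2$ this follows from $(W_0-\delta I)g_0=c'W_0e_{r-1}$, and for $r=1$ from $W_0^2=I$. Thus the unitary matrix $U_0=(W_0-\delta I)(I-\delta W_0)^{-1}$ satisfies $U_0^*e_r=cg_0-te_r$.

Take $\mathcal W=(\delta/\rho)W_0$, $\mathcal T=(\mathcal W-I)/(2a)$, $\mathcal A=I+\sigma\mathcal T$ and $\mathcal B=e_0$. Then $\mathcal K_r=e_r^\perp$, $\mathbf g=\delta^{r-1}g_0$ and $\rho\,\mathcal U=\delta U_0$. Since $c\ne0$, the vector $(I-\mu\mathcal R)^{-1}\mathbf g$ is not in $\mathcal K_r$, so $\mathbf f$ is a nonzero multiple of $e_r$. Hence $\rho\alpha=-\delta t$, and every inequality above is an equality. Finally, choose $\mathcal C$ of norm one with $|\mathcal C\mathcal N\mathbf g|=\|\mathcal N\mathbf g\|$. ∎

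On the unit disc, the distance from $(1-\rho w)^{-1}$ to the polynomials of degree less than $r$ is $\delta^r/(1-\delta^2)$ [12]. Thus (7) is (1) with $K$ replaced by $\kappa(\delta)$, and the best uniform constant is $K=2$. The right side of (7) is unbounded on the imaginary axis, so no $H_\infty$ bound can depend on $M,\omega,\sigma,r$ alone.

### B. A Full-Frequency Bound

Under an output condition, we obtain an $H_\infty$ counterpart of the rate in [7].

**Theorem 4.** *Suppose (O1) or (O2) holds. Then, for all $r,m\ge1$,*
$$
\|\hat G-\hat G_r\|_{H_\infty}\le3^mL\,h_m\big(\omega_0\sqrt{r/m},\,\mathcal B_0\big).
$$
*In particular, the error is $O(r^{-\beta/2})$ if $\mathcal B_0$ is in the range of $\mathcal S^\beta$. It tends to zero whenever $\mathcal T$ is injective.*

*Proof.* Fix $s$ with $\operatorname{Re}s\ge0$. Let $N=\lceil r/m\rceil$ and $\psi(z)=\frac1N\sum_{i=0}^{N-1}\rho^i(1+2az)^i$. Then $\psi^m\in\mathbb P_r(s)$, $\|\psi(\mathcal R)\|\le1$ and $\|(I-\rho\mathcal W)\psi(\mathcal R)\|\le2/N$. Using (4) for the first bound below, and $-2a\mathcal R=(I-\rho\mathcal W)-(1-\rho)\mathcal W$ for the second, we get
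$$
\|\mathcal R\psi(\mathcal R)\|\le\min\Big\{\frac2{N\omega|1-\rho|},\ \frac1{aN}+\frac{|1-\rho|}{2a}\Big\}\le\frac1{aN}+\frac1{\sqrt{a\omega N}}\le\frac2{\omega_0\sqrt N}.
$$
For $t=\omega_0\sqrt{r/m}$ it follows that $\|(I-t\mathcal R)\psi(\mathcal R)\|\le3$. Hence $\|\psi(\mathcal R)^m\mathcal B_0\|\le3^mh_m(t,\mathcal B_0)$, and Lem. 2 gives the bound. The rate follows from (5).

A contraction and its adjoint have the same fixed vectors. If $\mathcal T$ is injective, then $\ker\mathcal R^*=\ker\mathcal R=\{0\}$, so $\mathcal S$ has dense range. By (5) with $\beta=0$ and $\beta=1$, we then have $h_1(t,\mathcal B_0)\to0$ as $t\to\infty$. ∎

## V. Faster Convergence for PIEs of Spatial Order $n$

In this section, we prove the main result in three steps. First, we split $\mathcal R$ into a Volterra operator and an operator of finite rank. Then, we use this splitting to build a polynomial that nearly annihilates $\mathcal R$. Finally, we turn that polynomial into residual polynomials for low and for high frequencies.

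### A. Volterra Structure

We say that the PIE has *spatial order* $n\ge1$ if $\mathcal T$ and $\mathcal A$ differ by finite-rank operators from $0\oplus\mathcal T_0$ and $I\oplus\mathcal A_0$, where
$$
(\mathcal A_0x)(\theta)=K_0(\theta)x(\theta)+\int_0^\theta K_1(\theta,\nu)x(\nu)\,d\nu,\qquad 
(\mathcal T_0x)(\theta)=\int_0^\theta(\theta-\nu)^{n-1}K_2(\theta,\nu)x(\nu)\,d\nu,
$$
and $K_0,K_1,K_2$ are bounded and measurable. For example, every PIE with polynomial kernels and no multiplier term in $\mathcal T$ has spatial order 1. To see this, write each $\int_\theta^\ell$ as $\int_0^\ell-\int_0^\theta$ and note that the first term has finite rank.

**Lemma 5.** *If the PIE has spatial order $n$, there exist $k\ge1$, $\tau>0$ and a splitting $\mathcal R=\mathcal Q+\mathcal F$ such that $\operatorname{rank}\mathcal F\le k$ and $\|\mathcal Q^i\|\le\tau^{ni}/(ni)!$ for all $i\ge0$.*

*Proof.* We first show that $K_0^{-1}$ is essentially bounded. Otherwise, there are unit vectors $x_i\in L_2$, supported on sets of measure tending to zero, with $\|K_0x_i\|\to0$. They converge weakly to zero, and $\mathcal A-\sigma\mathcal T$ is a compact perturbation of $I\oplus K_0$. Hence $(\mathcal A-\sigma\mathcal T)(0,x_i)\to0$, contradicting invertibility.

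It follows that the Volterra operator of the second kind $\mathcal E=\mathcal A_0-\sigma\mathcal T_0$ is invertible. If $\mathcal Ex=f$, then $|x|\le c_1|f|+c_1J|x|$ pointwise for a constant $c_1$. Grönwall's inequality gives $J|x|\le c_1e^{c_1\ell}J|f|$. Therefore $|\mathcal T_0\mathcal E^{-1}f|\le c_2J^n|f|$ for a constant $c_2$.

Let $\mathcal Q=0\oplus\mathcal T_0\mathcal E^{-1}$. Iterating the last inequality and using $\|J^{ni}\|_{L_2}\le\ell^{ni}/(ni)!$ gives the bound on $\mathcal Q^i$, with $\tau=\ell\,(c_2\sqrt{\|\mathcal P\|_{\mathbf Z}/\eta})^{1/n}$. The operators $\mathcal A-\sigma\mathcal T$ and $I\oplus\mathcal E$ differ by finite rank, and so do their inverses. Thus $\mathcal R-\mathcal Q$ has finite rank. ∎

The splitting determines the bandwidth
$$
\Omega_r=e^{-2}(r/\Lambda)^n,\qquad \Lambda=(k+1)\tau+kn\|\mathcal F\|^{1/n}. \tag{8}
$$
The constants $k$ and $\Lambda$ do not depend on $r$, $\mathcal B$ or $\mathcal C$.

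### B. A Truncated Characteristic Polynomial

The next construction follows [8]–[10]. Part (iii), which combines dissipativity with finite rank, is what allows the frequency to grow with $r$.

**Lemma 6.** *If the PIE has spatial order $n$, then for each $r\ge1$ there is a polynomial $\varphi_r$ of degree $r$ such that:*

*(i) $\|\varphi_r(\mathcal R)\|\le(e\Omega_r)^{-r}$;*

*(ii) $|\varphi_r(z)|\le2(2e/\Omega_r)^r$ whenever $|z|\le2/\Omega_r$;*

*(iii) $|\varphi_r(1/\mu)|^{-1}\le2\lambda(s)^k(e|\mu|)^r$ whenever $\operatorname{Re}s>-\omega$ and $0<\lambda(s)^k|\mu|^r\le\Omega_r^r$.*

*Proof.* We first estimate a determinant, and then truncate its Taylor series. If $\mathcal G$ has rank at most $k$, then
$$
|\det(I-\mathcal G)|\le(1+\|\mathcal G\|)^k,\qquad \|\det(I-\mathcal G)\,(I-\mathcal G)^{-1}\|\le(1+\|\mathcal G\|)^k, \tag{9}
$$
the latter whenever the inverse exists. Indeed, both left sides are products of singular values of $I-\mathcal G$, and at most $k$ of these exceed 1.

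By Lem. 5, $\mathcal Y(\zeta)=(I-\zeta\mathcal Q)^{-1}$ is entire and $\|\mathcal Y(\zeta)\|\le e^{\tau|\zeta|^{1/n}}$. Let $\Delta(\zeta)=\det(I-\zeta\mathcal F\mathcal Y(\zeta))$, an entire function with $\Delta(0)=1$. Off its zeros, define
$$
\Psi(\zeta)=\Delta(\zeta)(I-\zeta\mathcal R)^{-1}=\mathcal Y(\zeta)\,\Delta(\zeta)\,(I-\zeta\mathcal F\mathcal Y(\zeta))^{-1}.
$$
By (9) and the inequality $1+x\le e^{nx^{1/n}}$,
$$
|\Delta(\zeta)|\le e^{\Lambda|\zeta|^{1/n}},\qquad \|\Psi(\zeta)\|\le e^{\Lambda|\zeta|^{1/n}}. \tag{10}
$$
In particular, $\Psi$ extends to an entire function. For $\operatorname{Re}s>-\omega$, we have
$$
(I-\mu\mathcal F\mathcal Y(\mu))^{-1}=I+\mu\mathcal F(I-\mu\mathcal R)^{-1}.
$$
The right side is again a perturbation of $I$ of rank at most $k$. Thus (4) and (9) give
$$
|\Delta(\mu)|^{-1}\le\big(1+|\mu|\,\|\mathcal F\|\,\lambda(s)\big)^k\le\lambda(s)^ke^{\Lambda|\mu|^{1/n}}. \tag{11}
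$$

Write $\Delta(\zeta)=\sum_i\Delta_i\zeta^i$ and set $\varphi_r(z)=\sum_{i=0}^r\Delta_iz^{r-i}$. Then $\varphi_r(\mathcal R)$ is the coefficient of $\zeta^r$ in $\Psi$. On the circle of radius $\varrho=e^2\Omega_r$, the bounds in (10) equal $e^r$. Cauchy's estimates give (i) and $|\Delta_i|\le e^r\varrho^{-i}$. Summing a geometric series gives (ii).

Under the hypothesis of (iii), $x=|\mu|/\varrho$ satisfies $x\le e^{-2}$ and $x^r\le e^{-2r}\lambda(s)^{-k}$. Hence
$$
|\Delta(\mu)-\mu^r\varphi_r(1/\mu)|\le e^r\frac{x^{r+1}}{1-x}\le\tfrac12e^{-r}\lambda(s)^{-k}.
$$
Since $|\Delta(\mu)|\ge e^{-r}\lambda(s)^{-k}$ by (11), part (iii) follows. ∎

### C. Superexponential and Full-Frequency Error Bounds

We can now state the main result.

**Theorem 7.** *Suppose the PIE satisfies the standing assumption and has spatial order $n$. Let $k$ be as in Lem. 5 and $\Omega_r=e^{-2}(r/\Lambda)^n$ as in (8).*

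*(a) For all $r\ge1$ and $\operatorname{Re}s>-\omega$,*
$$
|\hat G(s)-\hat G_r(s)|\le4M\lambda(s)^{k+1}\Big(\frac{|s-\sigma|}{\Omega_r}\Big)^r .
$$

*(b) If (O1) or (O2) also holds, then for all $r\ge k$ and $1\le m\le r$,*
$$
\|\hat G-\hat G_r\|_{H_\infty}\le L\Big[2^{m+1}h_m\Big(\frac{\Omega_r}{1000},\mathcal B_0\Big)+2^{1-r}\Big(1+\frac{\Omega_r}{\omega}\Big)^k\|\mathcal B_0\|\Big].
$$

*Proof.* We treat low and high frequencies with different polynomials. First, for all $\mathbf x\in\mathbf X$ and $\operatorname{Re}s>-\omega$,
$$
\varepsilon_r(s,\mathbf x)\le2\lambda(s)^k(|\mu|/\Omega_r)^r\|\mathbf x\|. \tag{12}
$$
If $\lambda(s)^k|\mu|^r\le\Omega_r^r$, this follows from Lem. 6(i) and (iii) with $\psi=\varphi_r/\varphi_r(1/\mu)$. Otherwise it follows with $\psi=1$. Since $\|\mathcal N\|\le2\lambda(s)$ by (4), Lem. 1 proves (a).

For (b), by Lem. 2 it suffices to bound $\varepsilon_r(s,\mathcal B_0)$ by the bracket whenever $\operatorname{Re}s\ge0$. If $|\mu|\le\Omega_r/2$, then (12) bounds it by the second term.

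For the remaining frequencies, we build one polynomial that imitates the high-pass filter. Let $t=\Omega_r/1000$ and use the variable $w=1-tz$. If $|w|\le1/2$, then $\mu'=1/z=t/(1-w)$ satisfies $|\mu'|\le2t$ and $|\arg\mu'|\le\pi/6$. Hence $\lambda(\sigma+\mu')\le3$. As $k\le r$, Lem. 6(iii) applies at $\sigma+\mu'$ and gives $|\varphi_r(z)|^{-1}\le2(6et)^r$. By Cauchy's estimates,
$$
\frac1{\varphi_r(z)}=\sum_{i\ge0}c_iw^i\quad(|w|\le\tfrac12),\qquad |c_i|\le2^{i+1}(6et)^r .
$$
Define
$$
\chi(z)=w^{-m}\Big(1-\varphi_r(z)\sum_{i=0}^{m-1}c_iw^i\Big).
$$
The expression in parentheses has degree at most $r+m-1$ and vanishes to order $m$ at $w=0$. Thus $\chi$ is a polynomial of degree less than $r$. Using $\|(I-t\mathcal R)^{-1}\|\le1$, Lem. 6(i) and $m\le r$, we get
$$
\|\chi(\mathcal R)-(I-t\mathcal R)^{-m}\|\le(e\Omega_r)^{-r}\,2^{m+1}(6et)^r\le2(0.012)^r .
$$

Now let $|\mu|\ge\Omega_r/2$ and $z=1/\mu$. Then $0<|w|\le2$, and Lem. 6(ii) gives
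$$
\Big|\varphi_r(z)\sum_{i=0}^{m-1}c_iw^i\Big|\le2\Big(\frac{2e}{\Omega_r}\Big)^r\cdot\frac23\,4^m(6et)^r\le\frac43\Big(\frac{48e^2}{1000}\Big)^r<\frac12 .
$$
Therefore $|\chi(1/\mu)|\ge2^{-m-1}$. Choosing $\psi=\chi/\chi(1/\mu)\in\mathbb P_r(s)$, we obtain
$$
\varepsilon_r(s,\mathcal B_0)\le2^{m+1}h_m(t,\mathcal B_0)+4(0.024)^r\|\mathcal B_0\|.
$$
Since $4(0.024)^r\le2^{1-r}$, this proves (b). ∎

Part (a) gives an error of order $(c/r)^{nr}$ on every fixed band. It also gives an exponentially small error on the growing band $|j\nu-\sigma|\le\Omega_r/2$. Part (b) converts regularity of the input into an $H_\infty$ rate.

**Corollary 8.** *Suppose the PIE has spatial order $n$ and satisfies (O1) or (O2).*

*(a) If $\mathcal B_0=\mathcal S^\beta\mathbf y$ with $\beta\ge0$, then $\|\hat G-\hat G_r\|_{H_\infty}\le K_\beta L\|\mathbf y\|\,r^{-n\beta}$ for all $r\ge1$. The constant $K_\beta$ does not depend on $r$, $\mathcal B$ or $\mathcal C$.*

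*(b) Suppose there is $c_0>0$ such that, for every $m\ge1$, $\mathcal B_0=\mathcal S^m\mathbf y_m$ with $\|\mathbf y_m\|\le(c_0m)^{nm}$. Then $\|\hat G-\hat G_r\|_{H_\infty}=O(e^{-cr})$ for some $c>0$.*

*Proof.* For (a), apply Thm. 7(b) and (5) with a fixed integer $m\ge\max\{1,\beta\}$, noting that $\|\mathcal B_0\|\le a^{-\beta}\|\mathbf y\|$. The finitely many $r<\max\{k,m\}$ are covered by Lem. 2 with $\psi=1$.

For (b), let $t=\Omega_r/1000$. By (5), $2^mh_m(t,\mathcal B_0)\le(2(c_0m)^n/t)^m$. Since $t$ is proportional to $r^n$, this is at most $2^{-m}$ for $m=\lfloor c_1r\rfloor$, provided $c_1\in(0,1]$ is small enough. ∎

The constants in Thm. 7 are conservative. Under (O1), Lem. 2 can also be used directly, because $\varepsilon_r(s,\mathcal B)$ is the residual of a least-squares problem with the $(r+1)\times r$ Arnoldi matrix.

## VI. Consequences for PDE Transfer Functions

In this section, we show that the PDEs of [1, Sec. VI] have the required structure. Consider
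$$
\partial_t\mathbf v=A\mathbf v+b\,u,\qquad y=C\mathbf v+Du,\qquad A=\sum_{i=0}^nA_i(\theta)\partial_\theta^i, \tag{13}
$$
on $[0,\ell]$. The matrix coefficients $A_i$ are bounded, $b\in L_2$, and $C$ is bounded on the Sobolev space $H^n$. The domain $Dom(A)\subset H^n$ is given by homogeneous two-point boundary conditions for which $\partial_\theta^n:Dom(A)\to L_2$ is invertible.

If $\mathcal T$ denotes this inverse, the PIE is given by $\mathcal A=A\mathcal T$, $\mathcal B=b$, $\mathcal C=C\mathcal T$ and $\mathcal D=D$. Since $s\mathcal T-\mathcal A=(s-A)\mathcal T$, we have $\hat G(s)=C(s-A)^{-1}b+D$ and $\mathcal S=(\sigma-A)^{-1}$.

**Corollary 9.** *Suppose the PIE of (13) satisfies the standing assumption. Then it has spatial order $n$, so Thm. 7(a) applies. Moreover:*

*(a) If $C$ is bounded on $L_2$ or (O1) holds, then $\|\hat G-\hat G_r\|_{H_\infty}\to0$ for every $b\in L_2$. The error is $O(r^{-1/2})$ if $b$ has bounded variation, and $O(r^{-nm})$ if $b\in Dom(A^m)$.*

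*(b) For any $C$, if $b\in Dom(A^m)$ with $m\ge1$, then the $H_\infty$ error tends to zero and is $O(r^{-n(m-1)})$.*

*Proof.* The function $\mathcal Tx-J^nx$ is a polynomial of degree less than $n$. Thus $\mathcal T$ and $\mathcal A$ differ by finite rank from $J^n$ and $\sum_iA_iJ^{n-i}$, which proves the first claim.

Condition (O2) holds with $\gamma=0$ when $C$ is bounded on $L_2$. It holds with $\gamma=1$ and $\mathcal B_0=(\sigma-A)b$ when $b\in Dom(A)$. Convergence now follows from Thm. 4. Since $Dom(A^m)$ is the range of $\mathcal S^m$, the rates involving $m$ follow from Cor. 8.

Finally, let $b$ have bounded variation. Set it to zero outside $[2\epsilon,\ell-2\epsilon]$ and mollify at scale $\epsilon$. This gives $b_\epsilon\in C_c^\infty(0,\ell)\subset Dom(A)$ with $\|b-b_\epsilon\|=O(\epsilon^{1/2})$ and $\|(\sigma-A)b_\epsilon\|=O(\epsilon^{1/2-n})$. By (5), $h_1(t,b)=O(\epsilon^{1/2}+t^{-1}\epsilon^{1/2-n})$. Take $\epsilon=t^{-1/n}$ and apply Thm. 7(b) with $m=1$. ∎

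No normality of $A$, eigenfunction basis or smoothness of the coefficients is assumed.

## VII. Analytic Examples

The first example verifies (O1) for a boundary output. The other two show that the exponents in Sec. V are sharp.

### A. Transport Equation with Boundary Output

The first example of [1] is $\partial_t\mathbf v=\alpha\mathbf v-\partial_\theta\mathbf v+u$ on $[0,1]$, with $\mathbf v(t,0)=0$ and $y=\mathbf v(t,1)$. Fix $\omega>0$ and let $\mathcal P$ be multiplication by $e^{-2(\alpha+\omega)\theta}$. Integration by parts gives
$$
2\operatorname{Re}\langle\mathbf v,A\mathbf v\rangle=-2\omega\|\mathbf v\|^2-e^{-2(\alpha+\omega)}|\mathbf v(1)|^2 .
$$
Thus (2) holds, and so does (O1) with $\Gamma^2=2\omega e^{2(\alpha+\omega)}$. The operator $A-\sigma$ is invertible for every $\sigma$. By Cor. 9, $\|\hat G-\hat G_r\|_{H_\infty}=O(r^{-1/2})$ for every real $\alpha$.

### B. Sharpness of the Bandwidth

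Let $A=-1+j(-j\partial_\theta)^n$ on $[0,2\pi]$ with antiperiodic boundary conditions. The standing assumption holds with $\mathcal P=I$, $\omega=1$ and any $\sigma>-1$. We take $D=0$. For $i\ge1$, the function $\mathbf e_i=e^{j(4i+1/2)\theta}$ is an eigenfunction with eigenvalue $p_i=-1+j\nu_i$, where $\nu_i=(4i+\frac12)^n$. Note that $|\nu_i-\nu_l|\ge4|i-l|$.

**Theorem 10.** *For this $A$, let $b=\sum_{i\ge1}(-1)^ii^{-2}\mathbf e_i$ and $C\mathbf v=\mathbf v(0)$. Then every rational function $F$ of degree at most $r$ satisfies*
$$
\sup_{0\le\nu\le(8r+9)^n}|\hat G(j\nu)-F(j\nu)|\ge\frac1{12(r+1)^2}.
$$

*Proof.* We use the classical alternation argument. Here $\hat G(s)=\sum_i(-1)^ii^{-2}/(s-p_i)$. Since $l^2\le2i^2+2(l-i)^2$,
$$
(-1)^l\operatorname{Re}\hat G(j\nu_l)\ge\frac1{l^2}-\sum_{i\ne l}\frac1{16\,i^2(l-i)^2}\ge\frac{1-\pi^2/16}{l^2}>\frac1{3l^2}.
$$
If the claim failed, $F$ would have no pole on the band, and $\operatorname{Re}F(j\nu)$ would alternate in sign at $\nu_1,\dots,\nu_{2r+2}$. It would then have at least $2r+1$ zeros. This is impossible, because it is a nonzero rational function of $\nu$ with numerator of degree at most $2r$. ∎

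For this PDE, the band of exponential accuracy in Thm. 7(a) is therefore within a constant factor of the best possible for any model of order $r$.

### C. Sharpness of the $H_\infty$ Rate

**Theorem 11.** *Let $A$ be as in Sec. VII-B, and fix $\sigma>-1$, $\gamma\in[0,1]$ and $\beta\ge-\gamma$. There is $c>0$ with the following property. For every $r\ge1$, there are $\mathbf y$ and $\mathcal C_0$ of norm one such that $\mathcal B=\mathcal S^{\gamma+\beta}\mathbf y$ and $\hat{\mathcal C}=\mathcal C_0\mathcal S^{1-\gamma}$ give*
$$
\|\hat G-\hat G_r\|_{H_\infty}\ge c\,r^{-n\beta}.
$$

*Proof.* We construct a transfer function that vanishes to order $r$ at $\sigma$ and whose residues are concentrated near one pole.

Let $I_0=\{2r,2r+2,\dots,4r\}$ and $F_0(s)=(s-\sigma)^r/\prod_{i\in I_0}(s-p_i)$. Choose $l\in I_0$ at which the residue of $F_0$ has the largest modulus. With $I_1=I_0\cup\{l-1,l+1\}$, define
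$$
F(s)=\frac{F_0(s)}{(s-p_{l-1})(s-p_{l+1})}=\sum_{i\in I_1}\frac{w_i}{s-p_i},\qquad w_*=\max_{i\in I_1}|w_i|.
$$
For $i\in I_1$, we have $4r\le4i+\frac12\le21r$. By the mean value theorem, the quotients $|p_i-p_{i'}|/|i-i'|$ on $I_1$ differ from one another by a factor of at most $6^{n-1}$. The choice of $l$ then gives
$$
|w_i|\le\frac{6^{2n-2}|w_l|}{(i-l)^2-1},\qquad i\in I_0\setminus\{l\}.
$$
Since $\sum_{q\ne0}(4q^2-1)^{-1}=1$, it follows that $\sum_{i\in I_1}|w_i|\le(3+6^{2n-2})w_*$.

Next, let $i_*$ be an index with $|w_{i_*}|=w_*$. Cauchy's estimate on the unit disc centered at $1+j\nu_{i_*}$ gives
$$
\|F\|_{H_\infty}\ge|F'(1+j\nu_{i_*})|\ge w_*\Big(\frac14-\sum_{q\neq0}\frac1{16q^2}\Big)\ge\frac{w_*}{25}.
$$

Finally, we realize a multiple of $F$. Let $\mathbf y$ and $\mathcal C_0$ have coordinates $y_i$ and $c_i$, $i\in I_1$, with respect to the normalized $\mathbf e_i$, and no other components. The residue of $\hat G$ at $p_i$ is then $-c_iy_i(\sigma-p_i)^{-\beta}$. Put $N=\sum_i|w_i||\sigma-p_i|^\beta$ and choose
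$$
|c_i|^2=|y_i|^2=|w_i|\,|\sigma-p_i|^\beta/N,
$$
with phases such that $\hat G=F/N$. Both $\mathbf y$ and $\mathcal C_0$ have norm one. On $I_1$, $|\sigma-p_i|$ lies between two positive multiples of $r^n$, so $N\le c'r^{n\beta}w_*$ with $c'$ independent of $r$.

Because $\hat G$ vanishes to order $r$ at $\sigma$, we have $\hat{\mathcal C}\mathcal R^i\mathcal B=0$ for $i<r$. Hence $\hat{\mathcal C}\mathbf V=0$ and $\hat G_r=0$. The error is $\|F\|_{H_\infty}/N\ge r^{-n\beta}/(25c')$. ∎

For $\beta\ge0$, this matches Cor. 8(a). For $\beta<0$, the worst-case error grows with $r$, so the balance between input and output regularity in (O2) cannot be relaxed.

## VIII. Conclusion

We have strengthened the error analysis of the Krylov approximation of [1] without changing the reduced model. Under the original hypotheses, we found the exact worst-case error at each frequency. For certified PDEs of order $n$ in one spatial variable, the Volterra structure gave superexponential convergence and a resolved band of order $r^n$. Under (O1) or (O2), we obtained $H_\infty$ bounds over all frequencies, with the sharp worst-case rate $r^{-n\beta}$. Particular systems may converge faster than this rate. Like [1, Thm. 6], our results assume a bounded input operator and exact evaluation of $(\mathcal A-\sigma\mathcal T)^{-1}$, so they do not cover boundary inputs or approximate inverses.
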